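# One-Shot Distributed Serving on Meshes: A Tight Bound for Synchronous Event-Driven Protocols in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed serving with mobile servers (DSMS), the processors of a network must arrange their requests into schedules for $k$ servers while spending little communication. For one-shot executions, the GNN protocol of Ghodselahi, Kuhn, and Turau is optimal on hierarchically well-separated trees, with or without synchrony. It yields a competitive ratio of $O(\log n)$ on every network with $n$ processors. We ask whether asynchrony is also free of charge on networks that are not trees, and we show that it is not.

We consider randomized event-driven protocols, that is, protocols without timers, and request sets chosen by an oblivious adversary. On the synchronous two-dimensional mesh, the optimal competitive ratio for one-shot executions is $\Theta(\sqrt{\log n})$. The upper bound holds for every number and placement of servers. On the same mesh with asynchronous communication, where the scheduler may see the random bits, the ratio is $\Omega(\log n/\log\log n)$. For synchronous meshes of fixed dimension $d\ge3$, we obtain the ratio $O((\log n)^{1-1/(2d-2)})$.

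## 1 Introduction

Suppose that $k$ identical servers reside in a network, and that some processors request a server at the same moment. Each processor knows only about its own request. By exchanging messages, the processors have to split the requests into $k$ queues, one per server, so that every request learns its successor. The communication cost is compared with that of an offline protocol that knows all requests. This is the one-shot case of the DSMS problem [GKT19]. It is closely related to two familiar tasks.

**Distributed queuing:** With one server, the task is to order concurrent accesses to a shared object [HTW01].

**Sparse aggregation:** Sensors that observe an event must find each other and connect to a sink without querying the whole network [GGMH07]. The schedules of a DSMS protocol provide such a connection.

The main technical result of [GKT19] is that GNN solves one-shot instances optimally on hierarchically well-separated trees (HSTs), however the messages are delayed. On other networks GNN is run on a random HST [FRT03], which loses a factor $O(\log n)$. Synchrony plays no role in either bound.

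Can synchrony lower the competitive ratio once the network is not a tree? We answer this question for the mesh, where to our knowledge no sublogarithmic ratio was known in either timing model.

**Fence protocol:** Our protocol, Fence, uses no overlay tree. The processors share one random direction, which gives every request a height. Each request sends a scout along the perimeters of growing squares. The scout stops when it crosses the trail of a higher request, or when a server is close. The resulting forest is then turned into schedules.

### 1.1 Our Contribution

All results concern one-shot executions and request sets that are independent of the random bits. A protocol is *event-driven* if a processor acts only when it invokes a request or receives a message. GNN and Arrow are of this kind. Competitive ratios have no additive term. Section 2 gives the formal model.

**Theorem 1.1.** *On the synchronous two-dimensional mesh, for every number and placement of servers, the randomized event-driven protocol Fence schedules any set of $m$ simultaneous requests at an expected cost of $O(\sqrt{\log(m+1)})$ times the optimum. Its messages have $O(\log n)$ bits. The total length of its schedules is at most its communication cost.*

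Fence relies on the fact that trails cross in the plane. In higher dimensions we replace crossings by sparse checkpoints, and the ratio remains sublogarithmic.

**Theorem 1.2.** *Fix $d\ge3$. On the synchronous $d$-dimensional mesh with $n$ nodes, for every number and placement of servers, there is a randomized event-driven protocol with one-shot competitive ratio $O((\log n)^{1-1/(2d-2)})$.*

The bound of Theorem 1.1 cannot be improved, even with unbounded messages.

**Theorem 1.3.** *Fix $d\ge2$ and let $1\le k\le n/5$. There is a placement of $k$ servers on the synchronous $d$-dimensional mesh for which every randomized event-driven protocol has one-shot competitive ratio $\Omega(\sqrt{\log n})$.*

Finally, the improvement requires synchrony. In the asynchronous model, GNN on a random HST is optimal on the mesh up to a factor $O(\log\log n)$.

**Theorem 1.4.** *Let $1\le k\le n/5$. There is a placement of $k$ servers on the asynchronous two-dimensional mesh for which every randomized event-driven protocol has one-shot competitive ratio $\Omega(\log n/\log\log n)$. Here the latencies may depend on the random bits.*

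We do not determine the exact ratio for $d\ge3$ or for asynchronous executions. We also leave open whether timers, which allow waiting without communication, can beat the bound of Theorem 1.3. They cannot if the cost is the total time until the requests are enqueued (Remark 6.3).

### 1.2 Further Related Work

**Distributed queuing and serving:** Herlihy, Tirthapura, and Wattenhofer [HTW01] show that synchronous one-shot executions of Arrow are $O(\log m)$-competitive with respect to the underlying tree. Herlihy and Sun [HS07] obtain a ratio logarithmic in the diameter for doubling metrics. Ghodselahi and Kuhn [GK17] obtain $O(\log n)$ on general networks. None of these bounds is sublogarithmic on the mesh. The lower bounds of order $\log n/\log\log n$ in [AKRS94, BR92, GKT19] for tracking and serving use requests that arrive one after another.

**Nearest-neighbor trees and aggregation:** Fence builds on two existing ideas. Khan, Pandurangan, and Kumar [KPK09] connect each point to its nearest neighbor of higher rank. Every ranking gives a logarithmic approximation of the minimum spanning tree, and a ranking by coordinates does better on uniformly random points. Gao, Guibas, Milosavljevic, and Hershberger [GGMH07] let active sensors find each other through crossing trails, and obtain logarithmic overhead. We analyze a random direction on worst-case inputs. The square-function estimate that we use goes back to Dorronsoro [Dor85] and Jones [Jon90].

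**Lower bounds:** Points placed near a line at many scales are a standard source of lower bounds for online Steiner trees [AA93] and universal tours [HKL06, Kra24]. Section 6.2 uses this layout, but must handle protocols that explore the network. The indistinguishability argument of Section 6.1 is in the tradition of lower bounds for symmetry breaking on rings [FL87].

## 2 Model, Problem Statement, and Preliminaries

### 2.1 Communication Model

The mesh has node set $V=\{1,\dots,N\}^d$ and unit edges, and $n=N^d$. We write $\operatorname{dist}$ for hop distance, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm. Let $B(p,r)=\{v\in V:\|v-p\|\le r\}$. Hidden constants may depend on $d$.

A message travels along one edge. Its latency is $1$ in a synchronous execution and an arbitrary number in $(0,1]$ in an asynchronous execution. As in [GKT19], the cost of an execution is the sum of all latencies.

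In an event-driven protocol, every requesting node takes a step at time $0$. Any further step is caused by the receipt of a message. Steps take no time, and nodes have no clocks. Simultaneous arrivals are processed in a fixed local order. In a synchronous execution, a message can keep track of time by counting hops.

### 2.2 The One-Shot DSMS Problem

Let $D$ be the set of the $k$ nodes that initially host servers. Each of them holds a dummy request. A protocol may depend on $D$ and on a shared random string, as GNN and its tree do.

Let $R$ be the set of requesting nodes, and let $m=|R|$. Requests at the same node can be ordered locally, so we assume one request per node and $R\cap D=\emptyset$. A protocol must partition $R$ into $k$ schedules, each headed by a dummy request. It must tell every request its successor, if it has one, and this decision is final.

Let $\mathrm{OPT}(R)$ be the minimum total hop length of $k$ such schedules. This is the cost of an optimal offline protocol in a synchronous execution, which is the benchmark of [GKT19]. A protocol is *$c$-competitive* if it is correct with probability one and its expected cost is at most $c\cdot\mathrm{OPT}(R)$ for every $R$. In the asynchronous model we take the supremum over latencies for each random string. The guarantee of GNN holds in this sense.

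### 2.3 Preliminaries

Let $\theta$ be a uniformly random unit vector. The *height* of a point $v$ is $h(v)=\langle\theta,v\rangle$. Almost surely all nodes have different heights. For $p\in R$ define

$$\rho(p)=\min\{|p-q| : q\in D,\text{ or } q\in R \text{ and } h(q)>h(p)\}.$$

We use the standard bound

$$\Pr\big[\,|\langle\theta,v\rangle|\le x\,\big]\le \sqrt d\,x/|v|\qquad(v\ne0). \tag{1}$$

## 3 The Distributed Fence Protocol

In this section $d=2$ and communication is synchronous.

### 3.1 Description of Fence

The *fence* $F(p,g)$ is the perimeter of the rectangle $B(p,g)$. A *lap* of scale $g$ leads from $p$ to this fence, around it, and back to $p$. Its length is even and at most $10g$. We pad it to exactly $10g$ by crossing its first edge back and forth.

At time $0$ each request $p$ launches a message called its *scout*. The scout searches in phases of scale $g=1,2,4,\dots$, and makes two laps of scale $g$ in each phase. The phase of scale $g$ thus lasts from time $20(g-1)$ to time $20(2g-1)$. Every node stores one *mark*, which is initially empty.

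> **Algorithm 1: Upon the searching scout of $p$ being at node $x$ at time $t\ge0$**
>
> 1. If the mark of $x$ is empty or lower than $p$, set it to $p$.
> 2. If $\operatorname{dist}(x,D)\le t$, end the search and become a *collector*.
> 3. Otherwise, if the mark of $x$ is some $q\ne p$, end the search and travel to $q$ on a shortest path, ignoring marks. Let $t'$ be the arrival time. If $\operatorname{dist}(q,D)\le t'$, become a collector. If not, register $p$ as a child of $q$ and terminate.
> 4. Otherwise, continue the search.

A request whose scout becomes a collector is a *root*. Each $s\in D$ keeps a variable $\mathit{tail}(s)$, which is initially its dummy request.

> **Algorithm 2: Upon the scout of $p$ becoming a collector**
>
> 1. Travel to $p$. Traverse the tree of its registered descendants depth-first, using shortest paths, and return to $p$.
> 2. During the traversal, let $p=q_1,q_2,\dots,q_a$ be the order of first visits. On first visiting $q_i$ with $i>1$, make $q_{i-1}$ its successor.
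> 3. Travel to a server node $s$ nearest to $p$. Atomically read $p'=\mathit{tail}(s)$ and set $\mathit{tail}(s)=p$.
> 4. Travel to $p'$ and make $q_a$ its successor.

### 3.2 Correctness of Fence

Let $T(p)$ be the time at which the scout of $p$ registers or becomes a collector.

**Lemma 3.1.** *For every request $p$ we have $T(p)\le320\rho(p)$.*

*Proof.* Let $g$ be the power of two with $\rho(p)<g\le2\rho(p)$. We claim that the search of $p$ ends by the end of the phase of scale $g$, or $\operatorname{dist}(p,D)\le32g$.

This is clear if $\rho(p)$ is attained by a server. Otherwise $B(p,g)$ contains a higher request $q_0$. Let $t_0=30g-20$ be the end of the first lap of scale $g$. If the search of $q_i$ has ended in Line 3 by time $t_0$, let $q_{i+1}$ be the mark that it found. Heights increase along this sequence, so it has a last element $q_a$.

Let $U$ be the set of nodes visited by the searches of $q_0,\dots,q_a$ up to time $t_0$. It is connected, because the search of $q_i$ ends on the trail of $q_{i+1}$. After time $t_0$, every node of $U$ has a mark higher than $p$. If $U$ meets $F(p,g)$, the search of $p$ therefore ends during its second lap at the latest.

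Otherwise $U$ lies in $B(p,g)\setminus F(p,g)$. This region spans at most $2g-1$ columns and contains no boundary node of the mesh. The fence $F(q_a,g)$ spans $2g+1$ columns or contains a boundary node, so it is not a subset of $U$. Hence the search of $q_a$ ended by time $t_0$, necessarily in Line 2. Some node of $B(p,g)$ is thus within $t_0$ hops of $D$, and $\operatorname{dist}(p,D)\le 2g+t_0\le32g$. The claim follows.

At time $20(4g-1)\ge32g$, a scout that is still searching is at its home. By the claim and Line 2, the search of $p$ ends at some time $t\le80g\le160\rho(p)$. If it ends at a node $x$ in Line 3, then $\operatorname{dist}(x,q)\le t$, since the scout of $q$ has visited $x$. Hence $T(p)\le2t$. ∎

**Lemma 3.2.** *Fence places every request in exactly one schedule.*

*Proof.* A collector starts at a node $x$ and time $t$ with $\operatorname{dist}(x,D)\le t$, and every hop preserves this inequality. Children register at $q$ only before time $\operatorname{dist}(q,D)$. The list of children of $q$ is therefore complete before any collector reaches $q$.

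A parent is higher than its child, so the registrations form a forest. By Lemma 3.1, each tree of this forest has a root and thus exactly one collector. The collector links the tree into a list from $q_a$ to $p$. The atomic update of $\mathit{tail}(s)$ appends this list to the schedule of $s$. ∎

## 4 Analysis in a Nutshell

This section is an informal guide to Sections 5 and 6.

The cost of Fence is $O(\sum_p\rho(p))$. Follow an optimal schedule of length $L$. Apart from long gaps, a request pays at scale $\lambda$ only if it is a local maximum of the height at that scale. If the schedule deviates from a straight line by an angle of about $\beta$, a random direction creates such a maximum with probability $O(\beta)$. Bending by $\beta$ lengthens a curve by a fraction of about $\beta^2$. The squares of the angles therefore sum to $O(1)$ on average, and over $H$ scales the angles themselves sum to $O(\sqrt H)$.

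For the matching lower bound, consider requests on a ring far from the servers. Some message must remain in transit, or the ring is never served. Let $\sigma\approx1/\sqrt{\log n}$. A ring of radius $t/\sigma$ has about $1/\sigma$ arcs of length $t$, so a typical arc is active at time $t$ with probability $\Omega(\sigma)$. We construct one short random curve that resembles such arcs at all scales simultaneously.

Under asynchrony, the scheduler can move selected scouts far from home at little cost, before they see any trail. It then slows them down, and they pay for a long time before they learn of their neighbors.

## 5 Analysis

### 5.1 Total Cost of Fence

**Lemma 5.1.** *The cost of Fence is at most $6\sum_pT(p)$, and it is at least the total length of the schedules.*

*Proof.* A request $p$ that is not a root pays $T(p)$ for its scout. It pays at most $2T(p)$ for the two traversals of the path to its parent.

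For a root $p$ we have $\operatorname{dist}(p,D)\le2T(p)$. It pays $T(p)$ for its scout, at most $T(p)$ for the return home, and at most $2T(p)$ for the trip to the server. It also pays at most $2T(p)$ for the one collector that may later read $p$ as the tail.

Each collector visits $q_1,\dots,q_a,p'$ in this order. Consecutive nodes of this sequence are exactly the pairs that it links, which gives the second statement. ∎

### 5.2 Nearest Higher Neighbors in a Random Direction

**Lemma 5.2.** *In every fixed dimension, $\mathbb E\sum_{p\in R}\rho(p)=O(\sqrt{\log(m+1)})\cdot\mathrm{OPT}(R)$.*

*Proof.* It suffices to consider one nonempty schedule $p_0,p_1,\dots$ of an optimal solution, where $p_0\in D$. Let $L$ be its Euclidean length. Parametrize the polygonal path at unit speed by $\gamma:[0,L]\to\mathbb R^d$, so that $p_i=\gamma(s_i)$. Extend $\gamma$ to $\mathbb R$ by constants.

For $i\ge1$, let $a_i$ be the minimum of $|s_j-s_i|$ over all $j$ with $j=0$ or $h(p_j)>h(p_i)$. The *scale* of $p_i$ is the power of two $\lambda$ with $\lambda/2<a_i\le\lambda$. Then $\rho(p_i)\le\lambda<2L$. Two requests of scale $\lambda$ have parameters more than $\lambda/2$ apart, since one of them is higher than the other. We distinguish three kinds of requests.

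*Small scales.* Requests of scale at most $L/m$ contribute at most $L$ in total. At most $H=\log_2m+2$ scales remain.

*Requests near long edges.* Suppose that the window $[s_i-\lambda/4,\,s_i+\lambda/4]$ meets an interval $[s_j,s_{j+1}]$ of length $e>\lambda/4$. Then $s_i$ is within $\lambda/4$ of one of its endpoints. Each endpoint accounts for at most one such request per scale. The interval is therefore charged at most $\sum_{\lambda<4e}2\lambda\le16e$. These requests contribute at most $16L$.

*Peaks.* Call the remaining requests peaks. Every edge that meets the window of a peak $p_i$ has both endpoints within parameter distance $\lambda/2<a_i$ of $s_i$. Hence

$$h(\gamma(s_i\pm\lambda/4))\le h(\gamma(s_i)). \tag{2}$$

Choose $z$ uniformly from $[0,Z)$, where $Z\ge8L$ is a power of two. Call the intervals $z+2^j[b,b+1]$ with $j,b\in\mathbb Z$ *dyadic*. A dyadic interval $J$ *captures* a peak $p_i$ of scale $\lambda$ if $|J|=4\lambda$ and $[s_i-\lambda,s_i+\lambda]\subseteq J$. For every $\theta$, each peak is captured with probability $1/2$. Up to a factor of two, it suffices to bound the expected contribution of the captured peaks for each fixed $z$.

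For $J=[a,b]$ put $c_J=\gamma(b)-\gamma(a)$. Let $\varepsilon_J$ be the maximum distance on $J$ between $\gamma$ and the affine function that agrees with it at $a$ and $b$. The interval $J$ captures at most four peaks. If it captures $p_i$, then

$$\rho(p_i)\le\operatorname{diam}\gamma(J)\le|c_J|+2\varepsilon_J.$$

Moreover, (2) gives $|\langle\theta,c_J\rangle|/16\le2\varepsilon_J$. By (1), the expected contribution of $J$ is at most

$$4(|c_J|+2\varepsilon_J)\Pr\big[\,|\langle\theta,c_J\rangle|\le32\varepsilon_J\big]\le4(32\sqrt d+2)\,\varepsilon_J.$$

Only intervals that meet $[0,L]$ matter. They have at most $H$ different lengths, and those of one length have total length at most $17L$. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\sum_J\varepsilon_J\le\Big(\sum_J\frac{\varepsilon_J^2}{|J|}\Big)^{1/2}\Big(\sum_J|J|\Big)^{1/2}\le\sqrt{4L\cdot17LH}=O(L\sqrt H).\qquad∎$$

**Proof of Theorem 1.1.** Combine Lemmas 3.1, 3.2, 5.1, and 5.2. A message holds a constant number of node names and at most one time counter, whose value is $O(N)$. ∎

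### 5.3 DSMS on Meshes of Higher Dimension

We describe a protocol on the infinite lattice $\mathbb Z^d$. Repeated reflection in each coordinate maps $\mathbb Z^d$ onto the mesh, fixes the mesh, and maps edges to edges. Each mesh node can thus simulate its preimages with the same timing and cost.

Let $w\ge4$ be a power of two. Choose $z$ uniformly from $\{0,\dots,Z-1\}^d$, where $Z\ge2wN$ is a power of two. For a power of two $r$, let $\mathcal L_r=z+r\mathbb Z^d$. An *$r$-wall* is a hyperplane $\{x:x_i=b\}$ with $b\equiv z_i\pmod r$. Marks now have levels, and a point keeps its highest mark of each level.

The phase of scale $g=1,2,4,\dots$ lasts from time $A(g-1)$ to time $A(2g-1)$. The constant $A=A(d)$ is large enough that each operation below, except the final trip to $q$, finishes strictly within its half of the phase. A node waits by passing a message back and forth along an edge. This costs one unit per time step and meets deadlines up to one step.

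All requests are initially active. In the phase of scale $g$, each active request $p$ does the following.

1. If $\operatorname{dist}(p,D)$ is at most the current time, $p$ becomes inactive and starts a collector.
2. Otherwise, in the first half, $p$ writes its mark at level $g$ to all $y\in\mathcal L_g$ with $\|y-p\|\le4g$.
3. In the second half, if $g\ge4$, let $g'=\max\{1,g/w\}$. Let $C$ be a cube of side $3g$ with corners in $\mathcal L_g$ whose central cell contains $p$. The request queries the points of $\mathcal L_{g/4}$ in $C$ and the points of $\mathcal L_{g'}$ on the boundary of $C$. It asks for the highest mark of level at most $g/4$. If this is a request $q$ higher than $p$, then $p$ becomes inactive and sends a scout to $q$, which acts as in Line 3 of Algorithm 1.

In addition, marks are *lifted*. Suppose that $y\in\mathcal L_r$ holds a mark of level $r$, lies on a $2wr$-wall, and satisfies $\operatorname{dist}(y,D)>8dr$. Then $y$ waits until the middle of the phase of scale $r$. It sends this mark, at level $2r$, to the point obtained by rounding its coordinates down to $\mathcal L_{2r}$. A lift costs $O(r)$, including the waiting.

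By induction, a mark of level $r$ is within maximum-norm distance $4r$ of its request. In Step 3 we therefore have $\|p-q\|\le3g$.

**Lemma 5.3.** *Every request $p$ becomes inactive in a phase of scale $O(\rho(p))$.*

*Proof.* Let $g$ be the least power of two with $g\ge\max\{4,\rho(p)\}$. By Step 1, it suffices to show that $\operatorname{dist}(p,D)=O(g)$ or that a query by $p$ at scale $g$ finds a higher mark. We may assume that $\rho(p)$ is attained by a request, so the cube $C$ contains a request higher than $p$. Let $q$ be the highest request in $C$.

If $q$ wrote marks at level $g/4$, then $p$ queries one of the marked points. If $q$ stopped in Step 1 at a scale of at most $g/4$, then $\operatorname{dist}(p,D)=O(g)$.

Otherwise $q$ found a higher request at a scale $r<g/4$. That request lies outside $C$, so $q$ is within distance $3r$ of a facet of $C$. Hence $q$ wrote a mark of level $r$ to a point of this facet. If $r\ge g'$, then $p$ queries this point.

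If $r<g'$, then $g'=g/w$. The facet lies in a $2wr'$-wall for every power of two $r'<g'$, and rounding does not leave the facet. The mark of $q$, or a higher one, is thus lifted to level $g'$, where $p$ finds it. The only exception is that a lift is omitted because a server is within $8dg'$ hops, and then $\operatorname{dist}(p,D)=O(g)$. ∎

**Proof of Theorem 1.2.** Correctness follows as in Lemma 3.2. The points queried in Step 3 are spanned by a tree of depth $O(g)$ and length $O(w^{d-2}g)$, on which the query is a broadcast followed by a convergecast. By Lemma 5.3 and the proof of Lemma 5.1, all operations other than lifts cost $O(w^{d-2}\sum_p\rho(p))$.

A point that lifts at level $r$ is within maximum-norm distance $4r$ of a request $p$ with $\operatorname{dist}(p,D)>4dr$. In particular, $r<N$. Such requests lie on optimal schedules of length at least $r$, so they can be covered by $O(\mathrm{OPT}/r)$ cubes of side $r$. All lifting points thus belong to a set of $O(r^{d-1}\mathrm{OPT})$ integer points that does not depend on $z$.

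Each of these points lies in $\mathcal L_r$ and on a $2wr$-wall with probability at most $d/(2wr^d)$. The lifts of one level therefore cost $O(\mathrm{OPT}/w)$ in expectation. By Lemma 5.2, the competitive ratio is

$$O\big(w^{d-2}\sqrt{\log n}+(\log n)/w\big).$$

Choose $w=\Theta((\log n)^{1/(2d-2)})$. ∎

## 6 Lower Bounds

Let $N$ be sufficiently large. Place the servers at arbitrary nodes whose first coordinate is at most $N/4$. Let $o$ be a central node of the mesh, and let $L=2^H$ be the power of two in $(N/200,N/100]$. All requests will lie within Euclidean distance $6L$ of $o$. Their distance from $D$ then exceeds $L$ in each of our norms.

### 6.1 Synchronous Communication

The requests lie in a coordinate plane through $o$, which we identify with $\mathbb C$. Fix a random string for which the protocol is correct on all request sets. Let $X_t(S)$ be the set of nodes that send a message at time $t$ when the request set is $S$. We use only three facts.

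- **(F1)** Whether $x\in X_t(S)$ depends only on the requests within $t$ hops of $x$.
- **(F2)** Every node of $X_t(S)$ is within $t$ hops of $S$.
- **(F3)** If $S\ne\emptyset$ and $t<\operatorname{dist}(S,D)$, then $X_t(S)\neq\emptyset$.

The first two follow by induction on $t$. For the third, if nothing is sent at time $t$, the execution ends before any server node has received a message.

**Random strands:** Put $M=\lceil1000\sqrt H\rceil$ and $\sigma=1/M$. For a power of two $\lambda$, a *strand of order $\lambda$* from $a$ to $b$ assigns points to the parameters $0,\dots,\lambda$. The two ends receive $a$ and $b$. Recursively, the midpoint of an interval of length $2\mu$ receives the average of the points at its ends, plus $\sigma\mu\xi$. Each $\xi$ is independent and uniform in the unit disk.

The strand stays within $\sigma\lambda$ of the linear interpolation between $a$ and $b$. Its *requests* are its points, rounded to the nearest nodes.

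**The hard distribution:** Choose $z$ uniformly from the disk $|z-o|\le4L$ and, independently, $u$ uniformly from the annulus $0.9\le|u|\le1.2$. Let $R$ be the requests of a strand $\gamma$ of order $L$ from $z$ to $z+Lu$. After interpolating linearly between integer parameters, we have

$$\gamma(s)=z+su+\eta(s),$$

where $\eta$ is independent of $(z,u)$ and is a sum of one tent function per subdivided interval. The slope of $\eta$ on a unit interval is a sum of $H$ independent centered vectors of length at most $\sigma$. Its expected length is at most $\sigma\sqrt H\le10^{-3}$. One server can travel to the strand and follow it, so

$$\mathbb E\,\mathrm{OPT}(R)=O(N). \tag{3}$$

**Local views:** Fix a power of two $\lambda$ and an integer $t$ with

$$1000\le\lambda\le L/(4M),\qquad \lambda/200<t\le\lambda/100. \tag{4}$$

Let $\mathcal T\subset\mathbb C^3$ be the set of triples $(a,v,b)$ with

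$$|a-o|\le2L,\qquad 2\lambda\le|b-a|\le2.2\lambda,\qquad \Big|v-\frac{a+b}2\Big|\le\sigma\lambda.$$

Its volume is $\Theta(L^2\sigma^2\lambda^4)$. For $\tau=(a,v,b)$, let $P(\tau)$ be the requests of two independent strands of order $\lambda$, one from $a$ to $v$ and one from $v$ to $b$. Let $f(\tau)$ be the probability that $X_t(P(\tau))$ contains a node $x$ with $|x-v|\le0.6\lambda$. Let $\bar f$ be the average of $f$ over $\mathcal T$.

**Lemma 6.1.** $\bar f=\Omega(\sigma)$.

*Proof.* Let $K=8M$ and $\omega=e^{2\pi i/K}$. Independently choose $y$ from the disk $|y-o|\le L$, $u'$ from the annulus $1.03\le|u'|\le1.07$, and $\xi_j$ from the unit disk for $j\in\mathbb Z_K$, all uniformly. Put

$$v_j^0=y+\frac{\lambda u'\omega^j}{|\omega-1|},\qquad v_j=v_j^0+\frac{\sigma\lambda}4\xi_j,\qquad \tau_j=(v_{j-1},v_j,v_{j+1}).$$

The points $v_j^0$ form a regular polygon with side length $\lambda|u'|$ and circumradius at most $0.54L$. The two neighbors of a corner are $2\lambda|u'|\cos(\pi/K)$ apart. Their midpoint is at distance $\lambda|u'|\sin(\pi/K)\le\sigma\lambda/2$ from the corner. Consequently, $\tau_j\in\mathcal T$.

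Given $\xi_{j-1}$ and $\xi_{j+1}$, the pair $(v_{j-1},\,v_{j+1}-v_{j-1})$ is an affine image of $(y,u')$ with real Jacobian $(2\lambda\cos(\pi/K))^2$. Given also this pair, $v_j$ is uniform in a disk of radius $\sigma\lambda/4$. The density of $\tau_j$ is therefore $O(1/\operatorname{vol}\mathcal T)$, and $\mathbb Ef(\tau_j)=O(\bar f)$.

Join consecutive points $v_j$ by independent strands of order $\lambda$, and let $S$ be the set of all their requests. Every request is within $0.01\lambda$ of the corresponding side of the regular polygon. By (F3), there is a node $x\in X_t(S)$. By (F2), it is within $0.02\lambda$ of a side. It is thus within $0.555\lambda$ of some corner $v_j^0$, and within $0.6\lambda$ of $v_j$.

Every side that is not incident to $v_j^0$ is at distance at least $\lambda$ from this corner. The requests within $t$ hops of $x$ therefore all belong to the two strands at $v_j$. By (F1), the event defining $f(\tau_j)$ occurs for these two strands.

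This happens for some $j$ in every outcome. Hence $1\le\sum_j\mathbb Ef(\tau_j)=O(K\bar f)$. ∎

**Lemma 6.2.** $\mathbb E|X_t(R)|=\Omega(\bar f L/\lambda)$.

*Proof.* Split $[0,L]$ into $L/(2\lambda)$ blocks of length $2\lambda$. Let $\bar\eta$ be the sum of the tents whose intervals are longer than $2\lambda$. It is affine on each block, and $|\eta-\bar\eta|\le2\sigma\lambda$. Call a block with center $s$ *straight* if

$$|\bar\eta(s')-\bar\eta(s)|\le|s'-s|/10\quad\text{for all }s'\in[0,L].$$

If a block is not straight, the inequality fails for some $s'$ with $|s'-s|\ge\lambda$, because $\bar\eta$ is affine on the block. Half of the block then lies in an interval on which the average of $|\bar\eta'|$ exceeds $1/10$. A minimal subfamily of these intervals with the same union covers each point at most twice. The number of blocks that are not straight is thus at most $(20/\lambda)\int_0^L|\bar\eta'|$, which has expectation at most $L/(50\lambda)$. In expectation, at least $L/(4\lambda)$ blocks are straight.

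Condition on $\bar\eta$, and consider a straight block with center $s$. Let $e$ be the slope of $\bar\eta$ on it, so that $|e|\le0.1$. The triple $(a,v,b)=(\gamma(s-\lambda),\gamma(s),\gamma(s+\lambda))$ satisfies

$$a=z+(s-\lambda)u+\bar\eta(s-\lambda),\qquad b-a=2\lambda(u+e),\qquad v-\frac{a+b}2=\sigma\lambda\xi .$$

Straightness and $\bar\eta(0)=0$ give $|\bar\eta(s-\lambda)|\le L/10$. Solving these equations shows that every triple in $\mathcal T$ arises from an admissible $(z,u,\xi)$. The triple is therefore uniform on a superset of $\mathcal T$ of volume $O(\operatorname{vol}\mathcal T)$.

Given the triple, the two halves of the block are independent strands. Let $P$ be their requests. With probability $\Omega(\bar f)$, some $x\in X_t(P)$ lies within $0.6\lambda$ of $\gamma(s)$.

Straightness also gives $|\gamma(s')-\gamma(s)|\ge0.8|s'-s|-4\sigma\lambda$ for all $s'$. The requests outside the block are thus at distance at least $0.79\lambda$ from $\gamma(s)$, and (F1) yields $x\in X_t(R)$. For different straight blocks, the points $\gamma(s)$ are more than $1.2\lambda$ apart, so the nodes $x$ are distinct. ∎

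**Proof of Theorem 1.3.** At least $H/2$ values of $\lambda$ satisfy (4). Each admits at least $\lambda/400$ values of $t$, and these ranges are disjoint. By Lemmas 6.1 and 6.2, the expected cost is at least

$$\sum_t\mathbb E|X_t(R)|=\Omega(H\sigma L)=\Omega(N\sqrt{\log n}).$$

This holds for almost every random string. Averaging over the strings and comparing with (3) proves the theorem. ∎

**Remark 6.3.** In the queuing literature [HTW01, GK17], a request pays the time until its predecessor is informed. Theorem 1.3 also holds for the sum of these times, even with clocks and free messages. Redefine $X_t(S)$ as the set of requests that no node has accepted as a successor by time $t/2$. A node that accepts $x$ by then is within $t/2$ hops of $x$, since otherwise it would also accept $x$ on the input $S\setminus\{x\}$. This implies (F1) and (F3), and (F2) is immediate. Finally, $\sum_{t\ge1}|X_t(S)|$ is at most twice the cost.

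### 6.2 Asynchronous Communication

Let $d=2$. Distances in this subsection refer to the maximum norm. Let $\ell$ be the power of two with $\log_2n\le\ell<2\log_2n$. We may assume that the protocol is $\ell$-competitive, as otherwise there is nothing to prove. Let $Q$ be a square of $L\times L$ nodes that contains $o$.

A node is *touched* once it has invoked a request or received a message. Each receiver is adjacent to a node that was touched earlier. After $W$ deliveries in an execution with $b$ requests, the number of nodes within distance $a$ of a touched node is therefore at most

$$b(2a+1)^2+W(2a+1). \tag{5}$$

The *solo execution* of $p\in Q$ is the synchronous execution on the request set $\{p\}$. It has to reach a server. For $r\le L$, let $W(p,r)$ be the number of messages that it delivers up to and including the first time at which it touches a node at distance $r$ from $p$.

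**Lemma 6.4.** *Let $r\le L/\ell^2$ be a power of two. For a uniformly random $p\in Q$ and an independent random string, $\Pr[W(p,r)>\ell^4r]=O(1/\ell)$.*

*Proof.* Put $g=\ell^2r$ and split $Q$ into horizontal strips of height $g$. It suffices to consider one strip. Let $S$ contain each of its $gL$ nodes independently with probability $g^{-2}$. Serving $S$ from left to right shows that $\mathbb E\,\mathrm{OPT}(S)=O(L)$. The synchronous execution on $S$ thus sends $O(\ell L)$ messages in expectation.

Call a node $p$ of the strip *hidden* if the synchronous execution on $S\setminus\{p\}$ never touches $B(p,3r)$. This event is independent of whether $p\in S$. A node that is not hidden belongs to $S$, or is within $3r$ of a node touched by the execution on $S$. By (5), the expected number of such nodes is $O(r\ell L)$. This is an $O(1/\ell)$ fraction of the strip.

If $p\in S$ is hidden, its solo execution runs undisturbed within the execution on $S$ until it reaches distance $r$. It thus accounts for $W(p,r)$ messages inside $B(p,r)$. These boxes are disjoint for different hidden requests. Hence

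$$g^{-2}\sum_p\mathbb E\big[W(p,r)\,\mathbf 1_{p\text{ hidden}}\big]=O(\ell L).$$

The average summand is $O(\ell g)=O(\ell^3r)$, and Markov's inequality completes the proof. ∎

**The hard distribution:** Let $\nu=\Theta(\log n/\log\log n)$ be the largest integer with $2\ell^{8\nu+2}\le L$. For $j=1,\dots,\nu$, put $r_j=\ell^{8j}$ and $\delta_j=r_j/\ell$.

Choose a line $\Lambda$ uniformly among the $2N$ rows and columns. Independently for every $j$, each node of $Q$ within distance $\delta_j$ of $\Lambda$ becomes a *level-$j$ request* with probability $1/(100r_j(2\delta_j+1))$. Let $R$ be the set of all chosen nodes. In the conditions below, a node chosen at two levels counts as two requests.

Each $p\in Q$ has level $j$ with probability exactly $1/(100r_jN)$. The expected number of level-$j$ requests is thus $\mu_j=L^2/(100r_jN)$. One server can follow $\Lambda$ and make a detour to each request, so

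$$\mathbb E\,\mathrm{OPT}(R)\le3N+\sum_j2\delta_j\mu_j=O(N). \tag{6}$$

Given that $p$ has level $j$, the line $\Lambda$ is uniform among the $2(2\delta_j+1)$ lines within distance $\delta_j$ of $p$. For $(v,i)\ne(p,j)$, it follows that

$$\Pr[v\text{ has level }i\mid p\text{ has level }j]\le\frac1{100r_i(2\delta_j+1)}. \tag{7}$$

For a level-$j$ request $p$, run its solo execution until it first reaches distance $2r_j$. Let $\Gamma(p)\subseteq B(p,2r_j)$ be the set of touched nodes. Within this execution, fix a chain of messages from $p$ to distance $2r_j$ in which each message is sent on receipt of the previous one. Let $x(p)$ be its first node at distance $r_j$, and let $t(p)$ be the arrival time there. The chain continues for at least $r_j$ further messages. These objects depend only on $p$, $j$, and the random string.

Call $p$ *quick* if $W(p,2r_j)\le2\ell^4r_j$. Call it *good* if the following conditions hold.

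- **(a)** The request $p$ is quick.
- **(b)** The nodes $x(p)$ and $p$ differ by $r_j$ in the coordinate perpendicular to $\Lambda$.
- **(c)** The box $B(p,5r_j)$ contains no other request of level at least $j$.
- **(d)** The set $\Gamma(p)$ contains no request of level below $j$.
- **(e)** The box $B(p,2r_j)$ is disjoint from $\Gamma(q)$ for every quick request $q$ of level above $j$.

**Lemma 6.5.** *The expected number of good level-$j$ requests is at least $\mu_j/4$.*

*Proof.* We bound the expected number of failures, as a fraction of $\mu_j$.

For (a), the fraction is $O(1/\ell)$ by Lemma 6.4. For (b), it is at most $1/2$, because both orientations of $\Lambda$ are equally likely given $p$ and the random string. For (c), condition on $\Lambda$. The expected number of offending requests is at most $\sum_{i\ge j}(10r_j+1)/(100r_i)\le1/8$.

If $p$ is quick, then by (7), condition (d) fails with probability $O(\ell^4r_j/(r_1\delta_j))=O(\ell^{-3})$.

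For (e), let $q$ be a quick request of level $i>j$. By (5), there are $O(\ell^4r_ir_j)$ nodes within distance $2r_j$ of $\Gamma(q)$. By (7), they include $O(\ell^5)$ level-$j$ requests in expectation. Since $\sum_{i>j}\mu_i\le2\mu_j/\ell^8$, the fraction is $O(\ell^{-3})$.

The fractions sum to at most $5/8+o(1)$. ∎

**Lemma 6.6.** *There is a choice of latencies under which the cost is at least the sum of $r_j/4$ over all good requests, where $j$ is the level of the request.*

*Proof.* For a good level-$j$ request $p$, put $Y(p)=B(x(p),r_j/2)\subseteq B(p,2r_j)$. By (b), this box has distance at least $r_j/2-\delta_j$ from $\Lambda$. For a request $q$ of level $i<j$, the box $B(q,2r_i)$ lies within distance $3r_{j-1}$ of $\Lambda$, and so it misses $Y(p)$.

Together with (c), (d), and (e), this has two consequences. First, $\Gamma(p)\cup Y(p)$ contains no other request and is disjoint from $\Gamma(q)$ for every other good request $q$. Second, the boxes $Y(p)$ are pairwise disjoint.

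For each good $p$, give latency $1/t(p)$ to all messages of the first $t(p)$ rounds of its solo execution. Give latency $1$ to every other message. Before time $1$, no message of a request that is not good is delivered. The accelerated executions stay in their disjoint sets $\Gamma(p)$, and the nodes cannot detect the acceleration.

Just before time $1$, the states of the nodes of $Y(p)$, and the messages in transit from them, are thus those of the solo execution of $p$ just before time $t(p)$. By induction on $s$, every node of $B(x(p),r_j/2-1-s)$ acts at time $1+s$ as it does in the solo execution at time $t(p)+s$.

At that time the chain is within distance $s$ of $x(p)$. Its messages for $0\le s<r_j/4$ are therefore all sent, by nodes of $Y(p)$, and each of them has latency $1$. ∎

**Proof of Theorem 1.4.** By Lemmas 6.5 and 6.6, the expected cost is at least $\sum_j\mu_jr_j/16=\Omega(\nu N)$. Comparing with (6) shows that the competitive ratio is $\Omega(\nu)$. ∎

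## A. Deviation of a Curve from Its Chords

The following is a special case of the estimates in [Dor85, Jon90]. We include a proof for completeness, using the notation of Lemma 5.2.

**Lemma A.1.** *Summing over all dyadic intervals, $\sum_J\varepsilon_J^2/|J|\le4L$.*

*Proof.* For a dyadic interval $I=[a,b]$, put

$$\Delta_I=\Big|\gamma\Big(\frac{a+b}2\Big)-\frac{\gamma(a)+\gamma(b)}2\Big|.$$

The coefficient of $\gamma'$ with respect to the normalized Haar function of $I$ has length $2\Delta_I/\sqrt{|I|}$. Bessel's inequality gives $\sum_I\Delta_I^2/|I|\le\frac14\int|\gamma'|^2=L/4$.

Let $\mathcal D_r(J)$ be the set of dyadic subintervals of $J$ of length $2^{-r}|J|$. Refining the linear interpolation by repeated bisection shows that

$$\varepsilon_J\le\sum_{r\ge0}\max_{I\in\mathcal D_r(J)}\Delta_I.$$

Since $\sum_{r\ge0}2^{-r/2}<4$, the Cauchy–Schwarz inequality yields

$$\frac{\varepsilon_J^2}{|J|}\le4\sum_{r\ge0}2^{-r/2}\sum_{I\in\mathcal D_r(J)}\frac{\Delta_I^2}{|I|}.$$

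For every $r$, each $I$ belongs to $\mathcal D_r(J)$ for exactly one $J$. The sum over all $J$ is therefore at most $16\cdot L/4=4L$. ∎
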